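# Finite perimeter and fractal boundaries in final state constrained control problems with Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of states that a control system can steer to a given ball at a given time. The dynamics is bounded, measurable in time and Lipschitz in the state, and it may contain Radon measures. No controllability is assumed. Let $\Lambda$ be the time integral of the Lipschitz constant, jumps included. In the plane the set always has finite perimeter, with an explicit bound. In dimension $N\ge3$ it has finite perimeter if $\Lambda<\pi/2$, and this constant is optimal: above it the boundary can have Hausdorff dimension larger than $N-1$. For large $\Lambda$ the dimension can be arbitrarily close to $N$. We deduce that the upwind scheme, with a fixed CFL ratio and the discontinuous final cost, converges in $L^1$ with order $1/2$ if $N=2$ or $\Lambda<\pi/2$. For $N\ge3$ the order is always positive, but it can be arbitrarily small.

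**Keywords:** Final state constraints, reachable sets, sets of finite perimeter, measure driven systems, error estimates.

**AMS Classification:** 93B03, 49L25, 28A75, 65M15

## 1 Introduction

This paper concerns the size of the discontinuity set of the value function in a target problem, and its effect on numerical approximation.

Consider the system

$$dY(t)=g_0(t,Y(t),\alpha(t))\,dt+\sum_{i=1}^M g_i(t,Y(t))\,d\mu_i,\qquad Y(0^-)=x\in\mathbb R^N,\tag{1}$$

where $\alpha$ is a control and $\mu$ is a given Radon measure, possibly zero. Let $\varphi$ equal $0$ on the closed ball $B_r$ and $1$ elsewhere, and set

$$v(x):=\inf_\alpha\varphi(Y(T)).\tag{2}$$

Briani and Zidani [10] used the graph completion of Dal Maso and Rampazzo [16] to reduce (1) to an ordinary control system that is measurable in time. They characterized the lower semicontinuous envelope of its value function by a Hamilton-Jacobi-Bellman equation. They also proved that monotone schemes converge when $\varphi$ is replaced by continuous approximations, but gave no rate.

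To obtain a rate one must know how large the boundary of the reachable set $\{v=0\}$ is. The first question is whether this set has finite perimeter, that is, whether $v$ has bounded variation.

For smooth dynamics, perimeter bounds come from an interior ball property; see Cannarsa and Frankowska [13], Cannarsa and Cardaliaguet [12], and [2]. For Lipschitz dynamics, the closest results we know are the following.

- Lorenz [24] showed that an epi-Lipschitz set remains so for a short time. Related short time estimates are in [6].
- Barles, Cardaliaguet, Ley and Monteillet [5] obtained an interior cone property and a perimeter bound for all times, for the eikonal equation with speed bounded below by a positive constant.
- Boarotto, Caravenna, Rossi and Vittone [8] gave conditions under which the set swept by one Lipschitz vector field has a Lebesgue null boundary. Their finite time counterexample starts from an irregular set.

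On the numerical side, the estimates of [15] and [7] require Lipschitz data. For discontinuous data, Bokanowski, Forcadel and Zidani [9] proved $L^1$ estimates in dimension one.

We answer the question for general Lipschitz dynamics in terms of $N$ and of the integral $\Lambda$ of the Lipschitz constant.

- If $N=2$, the perimeter is finite for every $\Lambda$, even when the target is a point (Theorem 3.1).
- If $N\ge3$ and $r>0$, it is finite for $\Lambda<\pi/2$ (Theorem 3.2). No larger constant works, and for large $\Lambda$ the boundary can have dimension arbitrarily close to $N$ (Theorem 3.3).
- The same alternative governs the $L^1$ order of the upwind scheme of [10] (Theorem 3.4).

We do not decide the borderline case $N\ge3$, $\Lambda=\pi/2$.

The main contributions are Theorems 3.1 and 3.3. The first follows the length of a front, as Fiala [20] and Hartman [21] did for parallel curves. The new point is that the lifted angle of the normal stays bounded, which lets us integrate the curvature term by parts with only one derivative of the dynamics. The second theorem uses a Lipschitz flow that deforms a ball into a body with a fractal shadow. This is in the spirit of Whitney's example [25] and of self-similar flows such as those in [1]. Theorem 3.2 makes known arguments quantitative: interior cones [5, 24], lower gradient bounds [23] and annular decay [11].

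Section 2 sets up the problem. In Section 3 we state the geometric results and derive the error estimates from them. The geometric results are proved in Section 4.

**Notations.** Throughout, $N\ge2$ and $B_r$ is the closed ball of radius $r$ centered at $0$. We write $|E|$, $\operatorname{Per}(E)$, $\mathcal H^d(E)$ and $\dim E$ for Lebesgue measure, perimeter, Hausdorff measure and Hausdorff dimension; see [3, 19]. We set $c^\pm=\max(\pm c,0)$. The positive constants $c,C$ may depend on the data.

## 2 The target problem with BV trajectories

### 2.1 The reparametrized dynamics

Let the fields $g_i$ be bounded, Borel and Lipschitz in the state, with $g_0$ continuous in the control. Controls take values in a compact set $A$.

A graph completion is a Lipschitz curve $(\phi^0,\dots,\phi^M)$ on $[0,1]$ that runs through the graph of the primitive of $\mu$ and bridges its jumps. Once it is fixed, the final state of (1) is $y_x^\alpha(1)$, where

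$$\dot y=\mathcal F(s,y,\alpha(s)),\qquad y(0)=x,\tag{3}$$

and $\mathcal F(s,x,a)=g_0(\phi^0,x,a)\dot\phi^0+\sum_i g_i(\phi^0,x)\dot\phi^i$; see [10, 16]. From now on we work with any system (3) satisfying:

**(H1)** $\mathcal F:[0,1]\times\mathbb R^N\times A\to\mathbb R^N$ is measurable in $s$, continuous in $(x,a)$, and $|\mathcal F|\le K$.

**(H2)** $|\mathcal F(s,x,a)-\mathcal F(s,x',a)|\le k(s)|x-x'|$ for some $k\in L^1(0,1)$.

The *action* of the system is $\Lambda:=\int_0^1k(s)\,ds$. It is unchanged by a reparametrization of time.

**Remark 1.** For (1), with jumps bridged by segments, one can take
$$\Lambda=T\operatorname{Lip}(g_0)+\sum_i\operatorname{Lip}(g_i)\,|\mu_i|([0,T)).$$

### 2.2 The reachable set

Define

$$u(x):=\inf_\alpha|y_x^\alpha(1)|,\qquad R_r:=\{u\le r\},\qquad \omega(\varepsilon):=\big|\{|u-r|\le\varepsilon\}\big|\quad(0<\varepsilon\le1).$$

Then $v=0$ on $\{u<r\}$, $v=1$ on $\{u>r\}$, and $R_r\subset B_{r+K}$. The function $\omega$ measures how much the feasible set changes when the final constraint is tightened or relaxed by $\varepsilon$.

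We reverse time and set $F(t,x):=-\operatorname{co}\mathcal F(1-t,x,A)$. This multifunction is measurable in $t$ and has convex compact values in $B_K$. It is Lipschitz in $x$, with a constant that we again call $k(t)$. A *trajectory* is a solution of $\dot\xi\in F(t,\xi)$. By the relaxation theorem [4, Chapter 10],

$$u(x)=\min\{|\xi(0)|:\ \xi\text{ is a trajectory and }\xi(1)=x\}.\tag{4}$$

Thus $R_r$ is the set reached from $B_r$ at time one. The next two lemmas and Theorems 3.1 and 3.2 hold for every $F$ with the properties just listed.

**Lemma 2.1.** *Given a trajectory $\xi$, a time $t_0$ and a point $p\ne\xi(t_0)$, there is a trajectory $\xi'$ with $\xi'(t_0)=p$ and the following property. Between any two times, the length of $\xi'-\xi$ changes by a factor at most $e^\Lambda$, and its direction turns by an angle at most $\Lambda$.*

**Proof.** Let $\dot\xi'(t)$ be the point of $F(t,\xi'(t))$ nearest to $\dot\xi(t)$. This is a bounded Carathéodory equation, so it has a solution through $(t_0,p)$. The difference $d=\xi'-\xi$ satisfies $|\dot d|\le k|d|$. Hence $d$ never vanishes, and the derivatives of $\log|d|$ and of $d/|d|$ are bounded by $k$. $\square$

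**Lemma 2.2.** *Let $r>0$.*

1. *The function $u$ is $e^\Lambda$-Lipschitz.*
2. *If $0<s\le u(x)$, there is $x'$ with $|x'-x|\le e^\Lambda s$ and $u(x')\le u(x)-s$.*
3. *If $\operatorname{Per}(R_\rho)$ is bounded for $\rho$ near $r$, then $\omega(\varepsilon)\le C\varepsilon$.*
4. *If $\omega(\varepsilon)\le C\varepsilon^\sigma$ with $0<\sigma\le1$, then $\mathcal H^{N-\sigma}(\partial R_r)<\infty$.*

**Proof.** For 1 and 2, apply Lemma 2.1 to a minimizer in (4), with $t_0=1$ and $t_0=0$ respectively.

By 2, $|Du|\ge e^{-\Lambda}$ a.e. on $\{u>0\}$. For $\varepsilon<r$, the coarea formula then gives $\omega(\varepsilon)\le e^\Lambda\int_{r-\varepsilon}^{r+\varepsilon}\operatorname{Per}(R_\rho)\,d\rho$, which proves 3.

By 1, the $\delta$-neighborhood of $\partial R_r$ has measure at most $\omega(e^\Lambda\delta)$. So $\partial R_r$ is covered by $C\delta^{\sigma-N}$ balls of radius $2\delta$, which proves 4. $\square$

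## 3 The discontinuity set of the value function

**Theorem 3.1 (The plane).** *Assume (H1)-(H2) and $N=2$. For every $r\ge0$,*

$$\operatorname{Per}(R_r)\le2\pi(r+K)\exp\big(\pi\Lambda+\Lambda^2/2\big).\tag{5}$$

*If $r>0$, then also $\omega(\varepsilon)\le C\varepsilon$ and $\mathcal H^1(\partial R_r)<\infty$.*

**Theorem 3.2 (Any dimension).** *Assume (H1)-(H2) and $r>0$.*

*(a) There is $\sigma=\sigma(N,\Lambda)\in(0,1]$ such that $\omega(\varepsilon)\le C\varepsilon^\sigma$. In particular $|\{u=r\}|=0$ and $\dim\partial R_r\le N-\sigma$.*

*(b) If $\Lambda<\pi/2$, then $\omega(\varepsilon)\le C\varepsilon$ and $\operatorname{Per}(R_r)\le\mathcal H^{N-1}(\partial R_r)<\infty$.*

We call a compact set $R$ *$d$-rough* if $\dim\partial R\ge d$ and the following holds for some $c>0$. For every small $\delta$ there are at least $c\delta^{-d}$ disjoint open cubes of side at most $\delta$, in each of which both $R$ and its complement have measure at least $c\delta^N$. If $d>N-1$, the relative isoperimetric inequality shows that such a set has infinite perimeter.

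**Theorem 3.3 (Fractal reachable sets).** *Let $N\ge3$ and $r=1$.*

*(a) For every $\Lambda_0>\pi/2$ there is a system satisfying (H1)-(H2), with $\Lambda<\Lambda_0$, such that $R_1$ is $d$-rough for some $d>N-1$.*

*(b) For every $d_0<N$ there is a system satisfying (H1)-(H2) such that $R_1$ is $d$-rough for some $d>d_0$. It can be taken to be the reparametrization of*

$$dY=\mathbf 1_{[0,1]}(t)\,(\alpha(t),0,0)\,dt+g_1(Y)\,d\delta_2+g_2(Y)\,d\delta_3,\qquad T=4,\tag{6}$$

*where $A=[-2,2]^{N-2}$, the fields $g_1,g_2$ are bounded and Lipschitz, and $\delta_2,\delta_3$ are Dirac masses.*

### 3.1 Error estimates for the upwind scheme

Fix $\kappa>\sqrt NK$. Let $\Delta t=1/n_*$, $t_n=n\Delta t$ and $\Delta x=\kappa\Delta t$. On the grid $\Delta x\,\mathbb Z^N$, the scheme [10, (29)] reads

$$v^n(x)=v^{n+1}(x)+\frac1{\Delta x}\int_{t_n}^{t_{n+1}}\min_{a\in A}\sum_{i,\pm}\mathcal F_i^\pm(s,x,a)\big(v^{n+1}(x\pm\Delta x\,e_i)-v^{n+1}(x)\big)\,ds.\tag{7}$$

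We start from $v^{n_*}=\varphi$, without regularization. Let $v^\Delta$ be the extension of $v^0$ that is constant on the cells centered at the nodes.

**Theorem 3.4.** *Assume (H1)-(H2) and $r>0$, and keep $\kappa$ fixed.*

*(a) If $N=2$ or $\Lambda<\pi/2$, then $\|v^\Delta-v\|_{L^1}\le C\Delta x^{1/2}$. This order is optimal.*

*(b) In all cases $\|v^\Delta-v\|_{L^1}\le C\Delta x^{\sigma/2}$, with $\sigma$ as in Theorem 3.2(a).*

*(c) For each system in Theorem 3.3 there is a system with the same action such that $\|v^\Delta-v\|_{L^1}\ge c\,\Delta x^{(N-d)/2}$ for all small $\Delta x$.*

So for $N\ge3$ the order $1/2$ can fail just above the action $\pi/2$, and no positive order is valid for all Lipschitz systems.

**Proof.** We use the Markov chain interpretation of (7), as in [22] and, for linear transport, [17].

*Step 1. Upper bounds.* A policy assigns to each $n$ and each node a measurable control $\alpha$ on $[t_n,t_{n+1}]$. It defines a chain starting at $X_0=x$, which jumps by $\pm\Delta x\,e_i$ with probability
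$$\frac1{\Delta x}\int_{t_n}^{t_{n+1}}\mathcal F_i^\pm(s,X_n,\alpha(s))\,ds$$
and otherwise stays in place. By measurable selection and backward induction, $v^0(x)$ is the minimum of $\mathbb P(X_{n_*}\notin B_r)$ over all policies.

For any policy,
$$X_n=x+\sum_{l<n}\int_{t_l}^{t_{l+1}}\mathcal F(s,X_l,\alpha(s))\,ds+Z_n,$$
where $Z$ is a martingale with $\mathbb E|Z_{n_*}|^2\le n_*\Delta x^2=\kappa\Delta x$. Solve (3) path by path with the realized control. The discrete Gronwall lemma gives
$$|X_{n_*}-y_x^\alpha(1)|\le e^\Lambda\big(\max_n|Z_n|+\Lambda K\Delta t\big).$$
By Doob's inequality, $\mathbb E|X_{n_*}-y_x^\alpha(1)|^2\le C\Delta x$.

If $u(x)>r$, then $|y_x^\alpha(1)|\ge u(x)$ for every policy and every path. If $u(x)<r$, we use an open loop control that is nearly optimal for $u(x)$. In both cases Chebyshev's inequality yields

$$|v^\Delta(x)-v(x)|\le\min\big(1,\ C\Delta x\,|u(x)-r|^{-2}\big).\tag{8}$$

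Since $u$ is Lipschitz, (8) extends from the nodes to all $x$, with a larger $C$. Moreover $v^\Delta=v=1$ outside a fixed ball. If $\omega(\varepsilon)\le C\varepsilon^\sigma$ with $\sigma\le1$, we sum over the dyadic ranges of $|u-r|$ and get
$$\|v^\Delta-v\|_{L^1}\le C\sum_{j\ge0}4^{-j}\big(2^j\sqrt{\Delta x}\big)^\sigma+C\Delta x\le C\Delta x^{\sigma/2}.$$
The upper bounds now follow from Theorems 3.1 and 3.2.

*Step 2. Lower bounds.* Suppose that $R_r$ is $d$-rough for the dynamics $\mathcal F$. Consider the dynamics equal to $(1,\dots,1)$ for $s<1/2$ and to $2\mathcal F(2s-1,x,a)$ for $s\ge1/2$. It has the same action, and its reachable set is a translate of $R_r$. Its CFL ratio satisfies $\kappa>N$.

With $n=\lfloor n_*/2\rfloor$, we have $v^0(x)=\mathbb E\,v^n(x+\Sigma)$ and $0\le v^n\le1$. Here $\Sigma$ is a sum of $n$ independent steps. Each step equals $\Delta x\,e_i$ with probability $1/\kappa$ for each $i$, and equals $0$ otherwise.

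Fix $i$ and condition on the steps that are not in $\{0,\Delta x\,e_i\}$. The other $n'$ steps contribute a binomial variable along $e_i$ with a fixed parameter in $(0,1)$. Its law is unimodal, with largest atom at most $C(1+n')^{-1/2}$. The same bound therefore holds for the total variation distance between this law and its shift by one node. Since $n'$ is itself binomial with mean proportional to $n$,
$$|v^0(x+\Delta x\,e_i)-v^0(x)|\le C\,\mathbb E(1+n')^{-1/2}\le C\sqrt{\Delta x}.$$

Hence, for small $\Delta x$, $v^\Delta$ oscillates by at most $1/2$ on cubes of side $\delta=c\sqrt{\Delta x}$. Each cube in the definition of roughness then contributes at least $c\delta^N$ to the error, so the error is at least $c\delta^{N-d}$. This proves (c). The choice $\mathcal F=0$, $d=N-1$ proves optimality in (a). $\square$

## 4 Geometric properties of the reachable set

### 4.1 Estimates in any dimension

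**Proof of Theorem 3.2.** (a) Let $\varepsilon\le\min(r/5,1/4)$ and $|u(x)-r|\le\varepsilon$. By Lemma 2.2 and continuity, there is $x'$ with $|x'-x|\le4e^\Lambda\varepsilon$ and $u(x')=r-3\varepsilon$. The open ball of radius $e^{-\Lambda}\varepsilon$ about $x'$ lies in $\{\varepsilon<|u-r|\le4\varepsilon\}$.

Let $x$ run through a maximal $10e^\Lambda\varepsilon$-separated subset of $\{|u-r|\le\varepsilon\}$. The corresponding small balls are disjoint. With $C_0=(10e^{2\Lambda})^N$, we obtain
$$\omega(\varepsilon)\le C_0\big(\omega(4\varepsilon)-\omega(\varepsilon)\big).$$
Iteration gives the claim with $\sigma=\log(1+1/C_0)/\log4$.

(b) Let $\gamma=(\pi/2-\Lambda)/2$, $\rho\in[r/2,2r]$ and $\delta=\rho e^{-\Lambda}\sin\gamma$. For $x\in\{u=\rho\}$, take a minimizer $\xi$ in (4) and put $e(x)=-\xi(0)/\rho$.

Suppose that $0<|x'-x|\le\delta$ and that $x'-x$ makes an angle at most $\gamma$ with $e(x)$. Lemma 2.1 gives a trajectory $\xi'$ ending at $x'$. The vector $d=\xi'(0)-\xi(0)$ satisfies $0<|d|\le\rho\sin\gamma$, and its angle with $e(x)$ is at most $\gamma+\Lambda=\pi/2-\gamma$. Therefore
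$$u(x')^2\le\rho^2-2\rho|d|\sin\gamma+|d|^2<\rho^2.$$

Split $\{u=\rho\}$ into a bounded number of pieces of diameter at most $\delta$, on each of which $e(x)$ is within an angle $\gamma/2$ of a fixed unit vector $\bar e$. Every chord of a piece makes an angle greater than $\gamma/2$ with both $\bar e$ and $-\bar e$. So the piece lies in a Lipschitz graph with constant $\cot(\gamma/2)$. Thus $\mathcal H^{N-1}(\{u=\rho\})$ is bounded uniformly in $\rho$, and Lemma 2.2 concludes. $\square$

### 4.2 The planar case

Write $\nu(\theta)=(\cos\theta,\sin\theta)$ and $\tau=\nu'$. Let $h(t,x,\theta)=\max_{p\in F(t,x)}p\cdot\nu(\theta)$ be the support function of $F$.

Until the last step of the proof we assume that $r>0$, that $h$ is real analytic on $\mathbb R^4$ with bounded derivatives, and that $h+h_{\theta\theta}>0$. Then $F(t,x)$ is a smooth strictly convex body. Its boundary is described counterclockwise by $f:=h\nu+h_\theta\tau$.

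Let $R(t)$ be the set reached from $B_r$ at time $t$. By Lemma 2.1, a trajectory that is in the interior of $R(t)$ at one time remains so later, and $R(t)$ is the closure of its interior.

The characteristics $(x,\theta)(t,s)$, $s\in\mathbb R$, solve

$$\dot x=f(t,x,\theta),\qquad\dot\theta=-h_x\cdot\tau,\qquad x(0,s)=r\nu(s),\quad\theta(0,s)=s.\tag{9}$$

The angle $\theta$ is a real number, not a class modulo $2\pi$. With $\Lambda(t)=\int_0^tk$, it satisfies

$$\theta(t,s+2\pi)=\theta(t,s)+2\pi,\qquad|\theta(t,s)-s|\le\Lambda(t).\tag{10}$$

Differentiating (9) gives $\partial_t(\nu\cdot x_s)=(h_x\cdot\nu)(\nu\cdot x_s)$. Hence $x_s=J\tau$, where

$$\partial_tJ=(h+h_{\theta\theta})\theta_s+(h_{\theta x}\cdot\tau)J,\qquad J(0,s)=r.\tag{11}$$

The pair $(x_s,\theta_s)$ solves a linear system and never vanishes. So $\partial_tJ\ne0$ wherever $J=0$.

The maximum principle for boundary trajectories [14, Chapter 3] says here that a trajectory from $B_r$ which ends on $\partial R(t)$ is one of the curves $x(\cdot,s)$. Set
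$$S(t):=\{s\in\mathbb R:\ x(t,s)\in\partial R(t)\}.$$
These sets are closed, $2\pi$-periodic and decreasing in $t$, and $\partial R(t)=x(t,S(t))$.

Two parameters that differ modulo $2\pi$ are *partners* at time $t$ if they have the same image under $x(t,\cdot)$. Their angles then differ modulo $2\pi$, by uniqueness in (9), so their velocities differ. Switching from one characteristic to the other at time $t$ gives a trajectory with a corner, which is not a characteristic. Consequently:

$$\text{if $s$ has a partner at time $t$, then } s\notin S(t')\text{ for } t'>t.\tag{12}$$

We also need a moving frame. Let $f_0(t,x)$ be the mean of $f(t,x,\cdot)$, which is an interior point of $F(t,x)$, and let $\Psi_t$ be the flow of $f_0$. Put $\tilde R(t)=\Psi_t^{-1}(R(t))$ and $\tilde x(t,s)=\Psi_t^{-1}(x(t,s))$. In this frame all small velocities are admissible, so

$$\tilde R(t')\subset\operatorname{int}\tilde R(t)\quad\text{for }t'<t.\tag{13}$$

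A point outside $B_r$ that is first reached at time $t'$ is a limit of points of $\partial\tilde R(t'')$ as $t''\uparrow t'$. It follows that

$$\tilde R(t)=B_r\cup\tilde x([0,t]\times[0,2\pi]).\tag{14}$$

**Lemma 4.1.** *Outside a finite set of times, the following holds locally in $t$.*

1. *Either $S(t)=\mathbb R$, or $S(t)$ consists, modulo $2\pi$, of finitely many nondegenerate intervals whose endpoints are $C^1$ in $t$.*
2. *$J\ge0$ on $S(t)$, and interior points of $S(t)$ have no partner.*
3. *Modulo $2\pi$, the endpoints are matched in pairs of partners, each made of a right endpoint $a(t)$ and a left endpoint $b(t)$.*
4. *Let $w$ be the velocity of the common image of such a pair, let $\theta_a,\theta_b$ be the two angles, and put $q(\vartheta)=w\cdot\nu(\vartheta)-h(t,x,\vartheta)$ at that point. There is $\beta\in(0,\pi)$ such that $q>0$ on $(\theta_b,\theta_b+\beta)$ and $\theta_a\equiv\theta_b+\beta$ modulo $2\pi$.*

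**Proof.** We use standard facts on globally subanalytic sets [18]. This class contains the graphs of analytic maps restricted to compact boxes, and it is stable under Boolean operations, projections and closures. Its subsets of $\mathbb R$ are finite unions of points and intervals. It admits finite $C^1$ cell decompositions and piecewise $C^1$ selections.

By (14), the set $\mathcal S=\{(t,s):s\in S(t)\}$ belongs to this class when $s$ is restricted to a bounded interval. After removing finitely many times, we have locally in $t$:

- $\partial S(t)$ consists, modulo $2\pi$, of finitely many distinct $C^1$ functions $e_i(t)$;
- each open band between consecutive graphs lies in $\mathcal S$ or is disjoint from it;
- each equality $x(t,e_i(t))=x(t,e_j(t))$ holds identically or never.

In particular, interior points of $S(t)$ remain in $S$ slightly later. By (12) they have no partner.

*Step 1. The zeros of $J$ in $\mathcal S$ occur at finitely many times.* Otherwise $J$ vanishes along a $C^1$ curve $(t,e(t))$ in $\mathcal S$. Then $\xi(t)=x(t,e(t))$ has velocity $f(t,\xi,\theta(t,e(t)))$, so it is a trajectory lying on $\partial R(t)$. Extend it back to time $0$ along a characteristic. By the maximum principle, the result is a single characteristic $x(\cdot,s)$. Positions and velocities agree, so $e(t)\equiv s$ modulo $2\pi$. Then $J(\cdot,s)$ vanishes on an interval, although its zeros are simple. We remove these finitely many times as well.

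*Step 2. $J\ge0$ at interior points of $S(t)$.* Otherwise $J(t_0,s)=0$ for such a point $s$ and some $t_0\in(0,t)$. By the implicit function theorem, $J(t_0(s'),s')=0$ for $s'$ near $s$, with $t_0(\cdot)$ continuous. These zeros lie in $\mathcal S$, so $t_0(\cdot)$ is constant by Step 1. Hence $x(t_0,\cdot)$ is constant near $s$, contrary to (12).

*Step 3. Each $e_i(t)$ has a partner in $\partial S(t)$.* Suppose that it has no partner in $S(t)$. We know that $J\ne0$ at $e_i(t)$. By compactness, in a small disc about $x(t,e_i(t))$ the set $\partial R(t)$ is a proper subset of a smooth arc crossing the disc. Its complement in the disc is then connected. But this complement meets both the interior and the exterior of $R(t)$, a contradiction. So there is a partner in $S(t)$, and it cannot be an interior point.

*Step 4. Matching.* Consider all the $e_i$ with a given image, and let $w$ be the velocity of that image. For each of them, $w=f+Je_i'\tau$. At the corresponding angle we thus have $q=0$ and $q'=Je_i'$.

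So $w$ lies on at least two supporting lines of $F(t,x)$, and therefore outside $F(t,x)$. Exactly two supporting lines pass through such a point. Hence there are exactly two parameters, and $\{q>0\}$ is an arc of length $\beta<\pi$ between their angles. Both zeros of $q$ are simple, because $w\ne f$.

In particular $e_i'\ne0$. Since $S(t)$ decreases, an isolated point of $S(t)$ could not move, so there is none. For the same reason, left endpoints have $e_i'>0$ and right endpoints have $e_i'<0$. By Steps 1 and 2, $J>0$ at the endpoints. Thus the zero with $q'>0$ belongs to a left endpoint, and the other zero to a right endpoint. $\square$

The next lemma controls the multiple of $2\pi$ in statement 4. This is needed because $R(t)$ may have holes.

Fix a nonexceptional time $t>0$. The unbounded component of $\mathbb R^2\setminus R(t)$ has infinitely many boundary points. So we can choose an interior point $s_0$ of $S(t)$ whose image is one of them.

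**Lemma 4.2.** *If $s_1,s_2\in S(t)$ are partners at time $t$ and $s_0<s_1<s_2<s_0+2\pi$, then*
$$0<\theta(t,s_1)-\theta(t,s_2)<2\pi.$$

**Proof.** Let $\gamma_i=\tilde x(\cdot,s_i)$ on $[0,t]$, for $i=0,1,2$. By (12), (13) and Lemma 4.1, these arcs are simple and meet $B_r$ only at their starting points. They are disjoint, except for the common end of $\gamma_1$ and $\gamma_2$.

Form a Jordan curve $\Gamma$ from $\gamma_1$, then $\gamma_2$ reversed, then the clockwise arc of $\partial B_r$ from $s_2$ to $s_1$. The interior of $B_r$ is joined to infinity, without meeting $\Gamma$, through $\gamma_0$ and the exterior of $\tilde R(t)$. So it lies outside $\Gamma$. It is on the right of the circular arc, and therefore $\Gamma$ is positively oriented.

Let $\Omega(t',p,\vartheta)$ be the continuous argument of the nonzero vector
$$D\Psi_{t'}(p)^{-1}\big(f(t',\Psi_{t'}(p),\vartheta)-f_0(t',\Psi_{t'}(p))\big),$$
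normalized by $|\Omega(0,p,\vartheta)-\vartheta|<\pi/2$. It is strictly increasing in $\vartheta$, and it increases by $2\pi$ when $\vartheta$ does. The function $\Omega_i(t')=\Omega(t',\gamma_i(t'),\theta(t',s_i))$ is a continuous argument of $\dot\gamma_i$.

The three sides of $\Gamma$ turn by
$$\Omega_1(t)-\Omega_1(0),\qquad\Omega_2(0)-\Omega_2(t),\qquad s_1-s_2.$$
The two exterior angles on the circle are $s_2+\pi/2-\Omega_2(0)$ and $\Omega_1(0)-s_1+\pi/2$. The third exterior angle $\epsilon$ lies in $(-\pi,\pi)$, because $\dot\gamma_1(t)$ and $\dot\gamma_2(t)$ have different directions.

By the theorem of turning tangents, these six numbers add up to $2\pi$. Hence
$$\Omega_1(t)-\Omega_2(t)=\pi-\epsilon\in(0,2\pi).$$
Since $\gamma_1(t)=\gamma_2(t)$, the properties of $\Omega$ give the claim. $\square$

**Proof of Theorem 3.1.** *Step 1. The analytic case.* Let $\ell(t)$ be the integral of $|J(t,\cdot)|$ over one period of $S(t)$. Then $\mathcal H^1(\partial R(t))\le\ell(t)$ and $\ell(0)=2\pi r$. Since $S(t)$ decreases, $\ell$ has no upward jumps. It is enough to bound $\ell'$ at nonexceptional times.

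Fix such a time, choose $s_0$ as above, and put
$$G(t,x,\theta)=\int_{s_0+\pi}^\theta h(t,x,\vartheta)\,d\vartheta.$$
Then (11) becomes

$$\partial_tJ=\partial_s\big[(h_\theta+G)(t,x(t,s),\theta(t,s))\big]-(G_x\cdot\tau)J.\tag{15}$$

The mixed derivative $h_{\theta x}$, on which we have no uniform bound, has been absorbed in the total derivative.

We differentiate the integral of $J$ over $S_0=S(t)\cap[s_0,s_0+2\pi]$. At an endpoint $e$ we have $Je'+h_\theta=w\cdot\tau$. Also, the derivative of $w\cdot\tau+G$ with respect to the angle is $-q$. Therefore

$$\ell'(t)=\int_0^{2\pi}h(t,x(t,s_0),\vartheta)\,d\vartheta-\sum_{(a,b)}\int_{\theta_b}^{\theta_a}q(\vartheta)\,d\vartheta-\int_{S_0}(G_x\cdot\tau)J\,ds.\tag{16}$$

The sum runs over the pairs of Lemma 4.1, represented in $(s_0,s_0+2\pi)$.

For each pair write $\theta_a=\theta_b+\beta+2\pi n$. Lemma 4.2 gives $|\theta_a-\theta_b|<2\pi$, so $n\le0$. Since $\int_0^{2\pi}h=\int_0^{2\pi}(h+h_{\theta\theta})>0$, we get
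$$\int_{\theta_b}^{\theta_a}q=\int_{\theta_b}^{\theta_b+\beta}q\;-\;n\int_0^{2\pi}h\ \ge0.$$
By (10), $|G_x|\le k(t)(\pi+\Lambda(t))$ on $S_0$. Thus (16) yields
$$\ell'(t)\le2\pi K+k(t)\big(\pi+\Lambda(t)\big)\ell(t),$$
and Gronwall's lemma proves (5).

*Step 2. The general case.* Extend $h$ and $k$ by zero for $t\notin[0,1]$. Let $h_\varepsilon$ be $\varepsilon$ plus the convolution of $h$ with a Gaussian of width $\varepsilon$ in $(t,x,\theta)$.

Support functions are characterized by $h+h_{\theta\theta}\ge0$ in the sense of distributions. So $h_\varepsilon$ defines an inclusion to which Step 1 applies, with bound $K+\varepsilon$ and action at most $\Lambda$. Moreover, for every $\rho$,
$$\int_0^1\sup_{|x|\le\rho,\ \theta\in\mathbb R}|h_\varepsilon-h|\,dt\to0.$$

The projection used in Lemma 2.1, applied between the two inclusions, and Gronwall's lemma show that $u_\varepsilon\to u$ locally uniformly. For $r>0$ we have $|\{u=r\}|=0$ by Theorem 3.2(a). So the indicator functions of $\{u_\varepsilon\le r\}$ converge in $L^1$ to that of $R_r$. Lower semicontinuity of the perimeter gives (5), first for $r>0$ and then, as $r\downarrow0$, for $r=0$. The other assertions follow from Lemma 2.2. $\square$

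### 4.3 Fractal reachable sets

Let $N\ge3$. We write $X=(x,y,z)\in\mathbb R^{N-2}\times\mathbb R\times\mathbb R$, $\Pi(X)=(y,z)$ and $P=\{z\le0\}$. We shall deform $P$ by a flow so that its projection under $\Pi$ has a fractal boundary. A control acting along $x$ then turns this projection into a cross-section of the reachable set.

**Definition 4.3.** Let $Q=[-L,L]^{N-2}\times Q'$, with $Q'=[-L',L']^2$. Let $W(t,X)$, $0\le t\le t_*$, be a bounded field that is measurable in $t$, uniformly Lipschitz in $X$ and zero outside $Q$. Denote its flow by $\phi_t$. We call $W$ an *$(m,\lambda)$-block*, $0<\lambda<1$, if there are $m$ disjoint boxes $Q_j=p_j+\lambda Q\subset Q$, with centers on $\{z=0\}$, such that:

**(B1)** $W(t,\cdot)$ is constant on $\phi_t(Q_j)$ for each $t$. Thus $\phi_t$ translates $Q_j$ by a vector $b_j(t)$.

**(B2)** The squares $Q_j':=\Pi\phi_{t_*}(Q_j)=c_j+\lambda Q'$ are disjoint, and $\Pi\phi_{t_*}(P)$ meets each of them only in its closed lower half.

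The action of the block is $\int_0^{t_*}\operatorname{Lip}W(t,\cdot)\,dt$.

**Proposition 1.** *Given an $(m,\lambda)$-block and $\varepsilon>0$, there is a system satisfying (H1)-(H2) whose action exceeds that of the block by at most $\varepsilon$, and for which $R_1$ is $d$-rough with*
$$d=N-2+\frac{\log m}{\log(1/\lambda)}.$$

**Proof.** *Step 1. Iteration does not increase the action.* Consider the equation

$$V(t,X)=W(t,X)+\lambda\sum_{j=1}^mV\Big(t,\frac{X-p_j-b_j(t)}\lambda\Big)\tag{17}$$

for bounded fields that are continuous in $X$ and vanish outside $Q$. The terms of the sum are supported in the disjoint boxes $\phi_t(Q_j)\subset Q$. So the right-hand side is a contraction for the sup norm. By (B1), it preserves the inequality $\operatorname{Lip}V(t,\cdot)\le\operatorname{Lip}W(t,\cdot)$. Iterating from $0$ gives a solution $V$ that is measurable in $t$ and satisfies this inequality.

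By uniqueness for ordinary differential equations, the flow $\Phi_t$ of $V$ equals $\phi_t$ outside $\bigcup_jQ_j$, and

$$\Phi_t(p_j+\lambda X)=p_j+b_j(t)+\lambda\Phi_t(X)\qquad(X\in Q).\tag{18}$$

*Step 2. The projection is self-similar.* Let $D=\Pi\Phi_{t_*}(P\cap Q)$, a compact subset of $Q'$. The homeomorphism $\Phi_{t_*}$ fixes $\partial Q$ pointwise. From the faces $|x|_\infty=L$ we see that $D$ contains the lower half of $Q'$. From the face $z=L'$ we see that $D$ misses the top side of $Q'$. So both $D$ and $Q'\setminus D$ have positive area.

By (18) and (B2),
$$D\cap Q_j'=c_j+\lambda D\qquad(j=1,\dots,m).$$
The similarities $\zeta\mapsto c_j+\lambda\zeta$ produce $m^n$ disjoint squares of generation $n$. By induction, $D$ meets each of them in a copy of $D$ scaled by $\lambda^n$. Hence the attractor $E$ of these similarities lies in $\partial D$. Its dimension is $\log m/\log(1/\lambda)$ [19, Chapter 9].

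*Step 3. The control system.* We translate the target so that it is the unit ball $B$ centered at $(0,0,-1)$. In reversed time we apply three stages.

First, let $x'=(x,y)$ and $\psi_0(x')=\chi_0(x')\big(1-\sqrt{1-|x'|^2}\big)$. Here $\chi_0$ is a $1/r_0$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $|x'|\le r_0$ and to $0$ for $|x'|\ge2r_0$. The vertical field $\psi_0e_z$, run for unit time, has action $O(r_0)$. We take $r_0$ so small that this is at most $\varepsilon$. The flow maps $B$ onto a set $B'\subset P$ that coincides with $P$ near the origin.

Second, we shrink the block by a homothety, which does not change its action, until $Q$ is small and $B'\cap Q=P\cap Q$. We apply the flow of $V$. The resulting set $B''$ lies in $\{|x|_\infty\le1\}$ and satisfies $\Pi(B'')\cap Q'=D$.

Third, we apply $\dot X=(\alpha,0,0)$, with $\alpha\in[-2,2]^{N-2}$, for unit time. This stage has zero action. The final set $R$ is compact, and

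$$R\cap\big([-1,1]^{N-2}\times Q'\big)=[-1,1]^{N-2}\times D.\tag{19}$$

Reversing time and rescaling it to $[0,1]$ gives a system (3) whose set $R_1$ is a translate of $R$.

By (19), $\partial R$ contains $[-1,1]^{N-2}\times E$, so $\dim\partial R\ge d$. Finally, multiply the squares of generation $n$ by disjoint cubes of the same side in $[-1,1]^{N-2}$. This gives at least $c\lambda^{-nd}$ cubes, in each of which $R$ and its complement occupy fixed positive proportions. So $R$ is $d$-rough. $\square$

It remains to construct two blocks.

**Proof of Theorem 3.3(a).** We need a block with $m\lambda>1$ and action close to $\pi/2$.

*Step 1. A planar flow that creates an overhang.* Fix a small $\eta>0$ and put
$$t_*=\frac\pi2+\eta,\qquad w=\frac{3+1/\eta}{\sin\eta},\qquad L'=w+2+\frac1\eta.$$
For $0\le t\le t_*$, let $\bar t=\min(t,\pi/2-\eta)$ and define
$$\beta_t(y,z)=\min\Big\{1,\ \frac{\big[(|y|-w)\cos\bar t-(z-\sin t)\sin\bar t\,\big]^+}{\cos(t-\bar t)}\Big\},$$
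$$U_t=(1-\beta_t)\,(0,\cos t)+\beta_t\,(-\operatorname{sgn}(y)\sin t,\,0).$$

In the strip $|z|\le2+1/\eta$ we have $\beta_t(0,z)=0$, because $\cos\bar t\ge\sin\eta$. So $U_t$ is continuous there. It interpolates between two vectors at distance one from each other. Hence it is $(1/\cos2\eta)$-Lipschitz in the strip, and $|U_t|\le1$.

Let $\chi=\big(1-\eta\operatorname{dist}(\cdot,[-w-1,w+1]\times[-2,2])\big)^+$ and $W_t'=\chi U_t$. This field vanishes outside $Q'$, and
$$\operatorname{Lip}W_t'\le\frac1{\cos2\eta}+\eta.$$

Substitution shows that the curves
$$t\mapsto(y,\sin t)\quad(|y|\le w),\qquad t\mapsto\big(\pm(w+s\cos t),\,(1-s)\sin t\big)\quad(0\le s\le1)$$
are trajectories of $W'$. Indeed $\chi=1$ along them, with $\beta_t=0$ and $\beta_t=s$ respectively. On the half-lines $\{z=0,\ |y|\ge w+\cos t\}$ we have $\beta_t=1$. The field is horizontal there, so the other points of the axis stay on these half-lines.

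At time $t_*$, the lower half-plane $P'$ has therefore become $P'\cup\mathcal T$. Here $\mathcal T$ is the trapezoid with vertices $(\pm w,\cos\eta)$ and $(\pm(w-\sin\eta),0)$. Its top is longer than its base.

*Step 2. The field in $\mathbb R^N$.* Let $\rho(x)=\min\{1,(2-3|x|_\infty/L)^+\}$. For $\zeta=(y,z)$, set
$$W(t,x,\zeta)=\big(0,\ \rho(x)\,W_t'(\zeta/\rho(x))\big),$$
with $W=0$ where $\rho=0$. This field vanishes outside $Q$. Its Lipschitz constant in $\zeta$ is that of $W_t'$, and its Lipschitz constant in $x$ is at most $3(1+\sqrt2L'\operatorname{Lip}W_t')/L$. For large $L$ the action is at most
$$\Big(\frac\pi2+\eta\Big)\Big(\frac1{\cos2\eta}+2\eta\Big),$$
which is less than $\Lambda_0$ for small $\eta$.

The slice of $\phi_{t_*}(P)$ at $x$ is $P'\cup\rho(x)\mathcal T$. Since $\mathcal T$ is convex and contains $0$,

$$\Pi\phi_{t_*}(P)=P'\cup\mathcal T.\tag{20}$$

*Step 3. The boxes.* Let $\delta=\frac14\sin\eta$ and
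$$I_0=[-w+\delta,\,w-\delta],\qquad I_\pm=\pm[w-3\delta,\,L'].$$
The lengths of these three intervals add up to $2L'+\sin\eta$. In each of them, place as many disjoint closed intervals of length $2\lambda L'$ as possible. Their total number $m$ satisfies $m\lambda>1$ for small $\lambda$.

Take these small intervals as the $y$-sides of the boxes $Q_j$. Center the boxes coming from $I_0$ at $x=0$, and those coming from $I_\pm$ at $x=(5L/6,0,\dots,0)$. For small $\lambda$ the boxes are disjoint and lie in $Q$. The variable $x$ is essential here, because $I_0$ overlaps $I_\pm$.

The boxes from $I_\pm$ lie where $W=0$. For small $\lambda$ their projections miss $\mathcal T$, since $I_\pm\times\{0\}$ is at a positive distance from $\mathcal T$.

Now suppose also that $\lambda L'\le\delta\sin\eta$. On a box from $I_0$ raised by $\sin t$, we have $\rho=\chi=1$ and $\beta_t=0$. So this box is translated, and its final projection is centered on the top of $\mathcal T$.

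Thus (B1) holds, and (B2) follows from (20). Proposition 1 concludes. $\square$

**Proof of Theorem 3.3(b).** *Step 1. The block.* Fix $n\ge2$, and let $Q=[-9n,9n]^N$ and $\lambda=1/(9n)$. For $1\le i,j\le n$, let $Q_{ij}$ be the cube of side $2$ centered at the point with $x_1=6i$, $y=3j$ and all other coordinates zero. Choose bounded Lipschitz functions as follows:

- $p(x_1)\ge0$, with $p=4i$ for $|x_1-6i|\le2$;
- $\chi_1(X)\in[0,1]$, equal to $1$ on $[-7n,7n]^N$ and to $0$ outside $[-8n,8n]^N$;
- $\chi_2(X)\in[0,1]$, equal to $1$ on $[-8n,8n]^N$ and to $0$ outside $Q$;
- $\psi(x_1,z)\in[0,1]$, equal to $0$ on the squares $(6i,4i)+[-1,1]^2$ and to $1$ outside the squares $(6i,4i)+(-2,2)^2$.

Set
$$W=p\,\chi_1\,e_z\quad(0\le t<1),\qquad W=-\log(8n)\,y\,\psi\,\chi_2\,e_y\quad(1\le t\le2).$$
The first stage raises $Q_{ij}$ by $4i$, and the second leaves it at rest. So (B1) holds, and the squares $Q_{ij}'=(3j,4i)+[-1,1]^2$ are disjoint.

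Consider a point of $\phi_2(P)$ with $4i<z\le4i+1$. After the first stage it lay in $[-8n,8n]^N$ and satisfied $z\le p(x_1)$. The second stage changes neither $x_1$ nor $z$. If $\psi(x_1,z)<1$, then $|x_1-6i|<2$ and so $z\le4i$, which is false. Hence $\psi=1$ along its path, and at the end $|y|\le1$. The point does not project into $Q_{ij}'$, where $y\ge2$. This proves (B2).

Proposition 1 applies with
$$d=N-2+\frac{2\log n}{\log(9n)},$$
which tends to $N$ as $n\to\infty$.

*Step 2. The impulsive form.* For $1\le t\le2$, the data of (17) do not depend on $t$. So $V$ is a time independent field $V_2$ there.

For $t<1$, the field $V$ is vertical. Hence $\Phi_1(P)=\{z\le\psi_1(x,y)\}$, where $\psi_1(x,y)$ is the height of $\Phi_1(x,y,0)$. This function is bounded and Lipschitz.

In Step 3 of the proof of Proposition 1, replace the flattening and this vertical stage by the unit time flow of $V_1=(\psi_0+\psi_1)e_z$. Since $Q$ is small, the image of the ball is unchanged in $\{z\ge-L'\}$, so (19) still holds. Reversing time gives (6), with $g_1=-V_2$ and $g_2=-V_1$, up to the translation of the target. $\square$

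**Remark 2 (Autonomous examples).** For $N\ge4$, dimensions arbitrarily close to $N$ also occur for time independent systems without measures. Take $V_1$, $V_2$ and $R$ from the last proof in dimension $N-1$. For $j=1,2,3$, let $\beta_j\ge0$ be a Lipschitz function supported in $(j,j+1)$ with integral one. Consider
$$\dot s=a',\qquad\dot X=a'\big(\beta_1(s)V_1(X)+\beta_2(s)V_2(X)+\beta_3(s)(a,0,0)\big),$$
with controls $a'\in[4,5]$ and $a\in[-2,2]^{N-3}$. Start from the unit ball whose central slice $s=0$ is $B$.

Every trajectory that reaches $s\ge4$ has gone through the three stages. From the central slice, every $s\in[4,5]$ can be reached at time one. So the reachable set at time one meets $\{4\le s\le5\}$ exactly in $[4,5]\times R$.

**Remark 3 (Other targets).** Let the target be the closure of a bounded Lipschitz domain. Near a boundary point, write it as $\{z\le g(x')\}$ with $g(0)=0$. Flatten a small ball as in Proposition 1 and then shear it by $g$. The image lies in the target and contains a relative neighborhood of that point.

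By compactness, the target is a finite union of images of balls under Lipschitz flows. For a $C^1$ domain, the actions of these flows can be taken arbitrarily small. We place each flow before the inclusion $F$ and apply Theorems 3.1 and 3.2. It follows that the reachable set has finite perimeter for every such Lipschitz target if $N=2$, and for every such $C^1$ target if $\Lambda<\pi/2$.

## References

[1] G. Alberti, G. Crippa and A. L. Mazzucato. Exponential self-similar mixing by incompressible flows. *J. Amer. Math. Soc.*, 32:445–490, 2019.

[2] O. Alvarez, P. Cardaliaguet and R. Monneau. Existence and uniqueness for dislocation dynamics with nonnegative velocity. *Interfaces Free Bound.*, 7:415–434, 2005.

[3] L. Ambrosio, N. Fusco and D. Pallara. *Functions of bounded variation and free discontinuity problems*. Oxford University Press, 2000.

[4] J.-P. Aubin and H. Frankowska. *Set-valued analysis*. Birkhäuser, 1990.

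[5] G. Barles, P. Cardaliaguet, O. Ley and A. Monteillet. Uniqueness results for nonlocal Hamilton-Jacobi equations. *J. Funct. Anal.*, 257:1261–1287, 2009.

[6] G. Barles, O. Ley and H. Mitake. Short time uniqueness results for solutions of nonlocal and non-monotone geometric equations. *Math. Ann.*, 352:409–451, 2012.

[7] A. Basti and F. Camilli. $L^p$ error estimates for numerical approximation of convex Hamilton-Jacobi equations. arXiv:2512.24051.

[8] F. Boarotto, L. Caravenna, F. Rossi and D. Vittone. On the Lebesgue measure of the boundary of the evoluted set. arXiv:2107.06739.

[9] O. Bokanowski, N. Forcadel and H. Zidani. $L^1$-error estimates for numerical approximations of Hamilton-Jacobi-Bellman equations in dimension 1. *Math. Comp.*, 79:1395–1426, 2010.

[10] A. Briani and H. Zidani. Characterization of the value function of final state constrained control problems with BV trajectories. *Commun. Pure Appl. Anal.*, 10:1567–1587, 2011.

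[11] S. M. Buckley. Is the maximal function of a Lipschitz function continuous? *Ann. Acad. Sci. Fenn. Math.*, 24:519–528, 1999.

[12] P. Cannarsa and P. Cardaliaguet. Perimeter estimates for reachable sets of control systems. *J. Convex Anal.*, 13:253–267, 2006.

[13] P. Cannarsa and H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. *ESAIM Control Optim. Calc. Var.*, 12:350–370, 2006.

[14] F. H. Clarke. *Optimization and nonsmooth analysis*. Wiley, 1983.

[15] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. *Math. Comp.*, 43:1–19, 1984.

[16] G. Dal Maso and F. Rampazzo. On systems of ordinary differential equations with measures as controls. *Differential Integral Equations*, 4(4), 1991.

[17] F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.*, 199:229–268, 2011.

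[18] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[19] K. Falconer. *Fractal geometry*. Third edition, Wiley, 2014.

[20] F. Fiala. Le problème des isopérimètres sur les surfaces ouvertes à courbure positive. *Comment. Math. Helv.*, 13:293–346, 1941.

[21] P. Hartman. Geodesic parallel coordinates in the large. *Amer. J. Math.*, 86:705–727, 1964.

[22] H. J. Kushner and P. Dupuis. *Numerical methods for stochastic control problems in continuous time*. Second edition, Springer, 2001.

[23] O. Ley. Lower-bound gradient estimates for first-order Hamilton-Jacobi equations and applications to the regularity of propagating fronts. *Adv. Differential Equations*, 6:547–576, 2001.

[24] T. Lorenz. Epi-Lipschitzian reachable sets of differential inclusions. *Systems Control Lett.*, 57:703–707, 2008.

[25] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.
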